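# How Universal Is the Ternary LSH Kernel?

Claude

*Autonomous unpublished manuscript*

## Abstract

Representer Sketch replaces a neural network by lookups into arrays of counters. Its theory rests on the universality of the Gaussian LSH kernel, but its implementation concatenates $K$ hashes whose projections have entries in $\{-1,0,1\}$. We ask what the implemented kernel can approximate. In dimension $d$ it is universal only when $K\ge d$, yet far fewer hashes make it nearly universal. For functions on $[-1,1]^d$ that are 1-Lipschitz in the maximum norm, the worst-case error with unlimited memory is $\Theta(\min\{1,3^{-K}\log d\})$ whenever $K\le c\sqrt{\log d}$. Hence $\log_3\log d+\omega(1)$ hashes per row are necessary and sufficient for vanishing error. At the other extreme, $1\le d-K=o(d)$, the error is $3^{-(1+o(1))Kd/(d-K)}$.

## 1 Introduction

Inference on a small device is limited by memory traffic and by the cost of multiplication. Liu, Coleman and Shrivastava [1] address both with Representer Sketch. They distill a network into a weighted sum of locality sensitive hashing (LSH) kernels and store that sum in $L$ rows of $R$ counters. A prediction then needs one lookup per row. They justify the distillation by arguing that the L2 LSH kernel is universal, so that its weighted sums approximate every continuous function.

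**Multiplication-Free Hashing:** The L2 hash uses Gaussian projections. To avoid multiplications, the implementation in [1] uses the ternary projections of Achlioptas [2], with $K\in\{1,2,3\}$ hashes concatenated in each row. This substitution is harmless for preserving distances. However, it leaves only finitely many directions, so it changes the kernel and the functions that can be learned.

**Our Question:** How much error does the substitution force, however many points and counters we use? How large must $K$ be to make that error small? We call this error the *floor* of the kernel.

**Contribution:** We determine the floor in two regimes and the order of its exponent between them.

- In high dimension we find the floor up to absolute constants (Theorem 1). It has a transition at $K=\log_3\log d$. The hard function is an explicit ReLU network with $O(d)$ units.
- When $d-K=o(d)$ we find the exact leading exponent (Theorem 2). Here the floor is far below $3^{-K}$, and at $K=d-1$ it is $3^{-(1+o(1))d^2}$.
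- For large $d$ and all $2\log_3\log d\le K<d$, the floor is $\exp(-\Theta(Kd/(d-K)))$ (Corollary 1).

## 2 Related Work

### 2.1 LSH Kernels

The L2 hash is due to Datar et al. [3]. RACE [4] estimates sums of its collision probabilities, and [1] adds real weights and learned points, appealing to the theory of universal kernels [5]. The approximation theorem in [1] concerns Gaussian projections. We know of no earlier estimate of the floor for ternary ones.

### 2.2 Ridge Functions

A row of the sketch is a ridge function $\varphi(Bx)$, where $B$ has $K$ rows. Lin and Pinkus [6], extending work of Vostrecov and Kreines, showed that such functions have dense span exactly when no nonzero homogeneous polynomial vanishes on all the available row spaces. The qualitative fact that universality requires $K\ge d$ follows from their criterion.

The closest quantitative result is due to Geuchen, Salanevich, Schavemaker and Voigtlaender [7], who extend Maiorov's theorem for $K=1$ [8]. With $n$ freely chosen real matrices, the optimal error for Lipschitz functions on the ball has order $n^{-1/(d-K)}$, with constants depending on $d$ and $K$. Our matrices are prescribed, and their number $n=3^{Kd}$ is itself a function of $d$ and $K$, so those constants hide the entire answer. Theorem 2 shows that ternary matrices attain $n^{-(1+o(1))/(d-K)}$ when $K$ is close to $d$. Theorem 1 shows that this expression misses an unbounded factor in high dimension.

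Jorgensen and Stewart [9] give lower bounds for Lipschitz functions and a fixed finite set of directions, in particular when there are at most $d(d-1)/2$ directions. Our family is exponentially larger.

### 2.3 Polynomial and Random Matrix Methods

Our high-dimensional lower bound symmetrizes parity, as in Minsky and Papert [10]. Lemma 3 is a discrete relative of the Remez inequalities for exponential sums of Borwein and Erdélyi [11]. The first step of Lemma 5 adapts Odlyzko's argument on spans of random sign vectors [12], which Zuev used to count threshold functions [13]. We also use the random doubling argument of Erdős and Rényi [14] and a variant of the Schwartz–Zippel bound. Lemmas 1 and 2 are standard in method.

## 3 The Error Floor of the Ternary LSH Kernel

Call a vector or matrix *ternary* if its entries lie in $\{-1,0,1\}$. Let $B$ be a random ternary $K\times d$ matrix, with every such matrix having positive probability. This includes the distribution used in [1]. For a width $r>0$ and an independent uniform offset $\beta\in[0,r)^K$, the concatenated hash $\lfloor(Bx+\beta)/r\rfloor$ has collision probability

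$$\mathcal K(x,y)=\mathbb E_B\prod_{i=1}^K\left(1-\frac{|(B(x-y))_i|}{r}\right)_+ .$$

Throughout, $d\ge2$, $X=[-1,1]^d$ and $N=3^K$. Lipschitz constants refer to the maximum norm, and $c,C>0$ are absolute constants.

**Definition 3.1 (Error floor).**

$$\mathcal E(d,K)=\sup_{f\ \text{1-Lipschitz}}\ \ \inf_{M,\ \alpha_j\in\mathbb R,\ x_j\in\mathbb R^d}\ \ \sup_{x\in X}\Big|f(x)-\sum_{j=1}^M\alpha_j\mathcal K(x,x_j)\Big|.$$

We state the ingredients first and combine them in Section 3.4. The numbered statements are proved in the appendix.

### 3.1 Ingredient 1: Ridge Sums and Polynomials

Let $\mathcal R$ be the span of the functions $\varphi(Bx)$, with $B$ a ternary $K\times d$ matrix and $\varphi$ continuous.

**Lemma 1.** *Weighted sums of $\mathcal K$ have the same closure in $C(X)$ as $\mathcal R$. Moreover, $\mathcal R$ contains every polynomial of degree less than $N$ in each variable.*

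Mapping buckets to $R\ge2$ columns by a uniform pairwise independent hash changes the kernel to $1/R+(1-1/R)\mathcal K$. The same proof covers that kernel.

**Lemma 2.** *For every $n\ge1$, every 1-Lipschitz function on $X$ is within $C(\log d)/n$ of a polynomial of degree less than $n$ in each variable.*

**Intuition:** Read as digits, $K$ ternary projections give one projection with $N$ possible weights. A pigeonhole argument shows why the resolution is no better than $1/N$.

Take $d=(N+1)/2$. Every $B$ has a zero column or two columns equal up to sign, so $Bs=B$ for some signed permutation matrix $s$ with $\det s=-1$. Let $x_0=(1,3,\dots,N)/N$, and put weight $\det g$ at $gx_0$ for each signed permutation $g$. These weights cancel in every bucket of every hash. The points are $2/N$ apart, so $f(gx_0)=\det(g)/N$ extends to a 1-Lipschitz function, whose distance from $\mathcal R$ is at least $1/N$. Additional coordinates can be fixed at zero. Thus for $K=1,2,3$ the floor is at least $1/3,\ 1/9,\ 1/27$ once $d\ge2,\ 5,\ 14$, respectively.

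### 3.2 Ingredient 2: One Equation for All Rows

The pigeonhole argument does not produce the factor $\log d$. To obtain it, we use a grid with a gap around the origin. For an integer $1\le k\le N$, set

$$T=6N,\qquad \Gamma=\{j\in\mathbb Z:k\le|j|\le T\},\qquad J=\{0\}\cup\Gamma,\qquad \Lambda=64^kT.$$

**Lemma 3 (Gap inequality).** *If $u_j=\sum_{i=1}^Na_iz_i^j$ with $a_i\in\mathbb C$ and $z_i\in\mathbb C^*$, then $|u_0|\le\Lambda\max_{j\in\Gamma}|u_j|$.*

Write $z^b=z_1^{b_1}\cdots z_K^{b_K}$. Let $Z\subset\mathbb C^J$ be the closure of the set of vectors

$$u_j=\sum_{b\in\{-1,0,1\}^K}a_b\,(z^b)^j,\qquad a\in\mathbb C^N,\quad z\in(\mathbb C^*)^K. \tag{1}$$

On the grid, every symmetric ridge sum is a combination of tensor powers of vectors in $Z$. An equation for $Z$ therefore constrains all sketches at once.

**Lemma 4 (Monic relation).** *For some positive integer $m\le e^{CK^2}$, the set $Z$ lies in the zero set of a polynomial*

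$$H(u)=u_0^m+\sum_{s=1}^m u_0^{m-s}F_s(u_\Gamma).$$

*Here $F_s$ is homogeneous of degree $s$, and the absolute values of its coefficients sum to at most $A^s$, where $A=4m^2\Lambda|\Gamma|$.*

It matters that this relation is exact. Counter values are unrestricted, so they could amplify any error in an approximate relation.

### 3.3 Bridging the Gap: From Digits to Subspaces

Reading projections as digits uses only one vector from each row space. When $K$ is close to $d$, the whole row space is much more useful. For $K<d$, let $\nu(d,K)$ be the least degree of a nonzero real homogeneous polynomial that vanishes on the row space of every ternary $K\times d$ matrix. We bound this degree by reduction modulo a prime.

**Lemma 5.** *Let $n\to\infty$, let $1\le\kappa=o(n)$, and let $q$ be a prime with $q^\kappa=3^{n+o(n)}$. There is $D_0=n+o(n)$ such that, for every $D\ge D_0$, at least $3^{(1-o(1))n^2}$ subspaces of codimension $\kappa$ in $\mathbb F_q^D$ are spanned by ternary vectors.*

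**Lemma 6.** *If $1\le d-K=o(d)$, then $\nu(d,K)\ge3^{(1-o(1))d^2/(d-K)}$.*

### 3.4 The Whole Recipe

For $0<h\le1$, define

$$f_h(x)=\Big(\prod_{i=1}^d\operatorname{sgn}y_i\Big)\min_i|y_i|,\qquad y_i=\min\{|x_i|,h\}-h/2.$$

This is the min-sum form of parity familiar from decoding. It is computed by a binary tree of the operation $(|a+b|-|a-b|)/2$, which uses four ReLUs and has linear pieces $\pm a$ and $\pm b$. Hence $f_h$ is a 1-Lipschitz ReLU network with $O(d)$ units and depth $O(\log d)$.

**Theorem 1 (High dimension).** *For all $d$ and $K$,*

$$\mathcal E(d,K)\le C\min\{1,3^{-K}\log d\}.$$

*If $K\le c\sqrt{\log d}$, then also*

$$\mathcal E(d,K)\ge c\min\{1,3^{-K}\log d\},$$

*and this lower bound is witnessed by some $f_h$.*

**Theorem 2 (Many concatenations).** *The kernel is universal on $X$ if $K\ge d$. If $K<d$, then*

$$\mathcal E(d,K)\ge(d\,3^d)^{-K/(d-K)}.$$

*If $1\le d-K=o(d)$, then $\mathcal E(d,K)=3^{-(1+o(1))Kd/(d-K)}$.*

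**Corollary 1.** *Let $d\to\infty$ and $K=K(d)$.*

1. *$\mathcal E(d,K)\to0$ if and only if $K-\log_3\log d\to\infty$.*
2. *For $2\log_3\log d\le K<d$, we have $\log_3(1/\mathcal E)=\Theta(Kd/(d-K))$.*
3. *If $K/\log\log d\to\infty$ and $K=o(d)$, then $\log_3(1/\mathcal E)=(1+o(1))K$.*

**Memory Requirement:** More memory does not remove the floor. Both lower bounds use only values on a finite grid, so they allow discontinuous $\varphi$. They therefore hold for the mean of any number of rows, with any number of columns and arbitrary real counters, even counters chosen after the hashes are drawn.

**Computation Requirement:** For a fixed small $\epsilon$ and large $d$, a floor of $\epsilon$ requires exactly $\log_3((\log d)/\epsilon)+O(1)$ ternary projections per row. In the range of Theorem 1, arbitrary functions of $K$ ternary projections gain only a constant factor over reading them as the digits of one integer projection.

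## 4 Discussion on Limitations

The floor is a worst-case uniform error, so it is consistent with the good test accuracy reported in [1]. Our upper bounds place no limit on memory. Our lower bounds concern kernel sums and the mean readout. They constrain the median of means only insofar as it estimates a kernel sum.

Here $d$ is the dimension of the vector being hashed. If a learned projection is applied first, as in the experiments of [1], the results apply to functions of the projected vector. We do not optimize over that projection.

Two gaps remain. For $c\sqrt{\log d}<K\le\sqrt d$, our bounds give $c3^{-K}\le\mathcal E\le C3^{-K}\log d$. When $K/d$ tends to a limit in $(0,1)$, we determine the exponent only up to a constant factor.

## 5 Conclusion

Ternary projections give Representer Sketch an error floor. In high dimension the floor is of constant order until $K$ reaches $\log_3\log d$, after which it decays geometrically. It falls much faster as $K$ approaches $d$, and it vanishes at $K=d$. Multiplication-free hashing is thus nearly universal with very few concatenations, although no fixed number suffices in all dimensions.

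## References

[1] Z. Liu, B. Coleman, A. Shrivastava. Efficient inference via universal LSH kernel. arXiv:2106.11426, 2021.

[2] D. Achlioptas. Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *JCSS*, 2003.

[3] M. Datar, N. Immorlica, P. Indyk, V. Mirrokni. Locality-sensitive hashing scheme based on p-stable distributions. *SoCG*, 2004.

[4] B. Coleman, A. Shrivastava. Sub-linear RACE sketches for approximate kernel density estimation on streaming data. *WWW*, 2020.

[5] C. Micchelli, Y. Xu, H. Zhang. Universal kernels. *JMLR*, 2006.

[6] V. Lin, A. Pinkus. Fundamentality of ridge functions. *J. Approx. Theory*, 1993.

[7] P. Geuchen, P. Salanevich, O. Schavemaker, F. Voigtlaender. On best approximation by multivariate ridge functions with applications to generalized translation networks. arXiv:2412.08453.

[8] V. Maiorov. On best approximation by ridge functions. *J. Approx. Theory*, 1999.

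[9] P. Jorgensen, D. Stewart. Approximation properties of ridge functions and extreme learning machines. *SIAM J. Math. Data Sci.*, 2021.

[10] M. Minsky, S. Papert. *Perceptrons*. MIT Press, 1969.

[11] P. Borwein, T. Erdélyi. Pointwise Remez- and Nikolskii-type inequalities for exponential sums. *Math. Ann.*, 2000.

[12] A. Odlyzko. On subspaces spanned by random selections of ±1 vectors. *J. Combin. Theory A*, 1988.

[13] Yu. Zuev. Asymptotics of the logarithm of the number of threshold functions of the algebra of logic. *Soviet Math. Dokl.*, 1989.

[14] P. Erdős, A. Rényi. Probabilistic methods in group theory. *J. Analyse Math.*, 1965.

[15] K. Mahler. An application of Jensen's formula to polynomials. *Mathematika*, 1960.

[16] I. Gelfand, M. Kapranov, A. Zelevinsky. *Discriminants, Resultants, and Multidimensional Determinants*, Chapter 3. Birkhäuser, 1994.

## A Appendix

### A.1 Proof of Lemma 1

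Every $\mathcal K(\cdot,y)$ lies in $\mathcal R$. Conversely, suppose a signed measure $\mu$ on $X$ annihilates all these functions. Then

$$0=\iint\mathcal K\,d\mu\,d\mu=\mathbb E_B\int_{\mathbb R^K}|\hat\mu(B^\top\omega)|^2w(\omega)\,d\omega,$$

where $w$ is a positive multiple of a product of squared sinc functions. Since $w>0$ almost everywhere, the image of $\mu$ under every $B$ has zero Fourier transform. So $\mu$ annihilates $\mathcal R$, and the closures agree by Hahn–Banach.

By balanced ternary expansion, every integer vector $a$ with $\|a\|_\infty\le(N-1)/2$ equals $B^\top(1,3,\dots,3^{K-1})$ for some ternary $B$. Hence every power of $a\cdot x$ lies in $\mathcal R$. For a multi-index $\gamma$, the finite difference of order $\gamma$ in $a$ of $(a\cdot x)^{|\gamma|}$ is $|\gamma|!\,x^\gamma$. It uses $\gamma_i+1$ consecutive values of $a_i$, which are available when $\gamma_i<N$. ∎

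### A.2 Proof of Lemma 2

Let $s=\lceil\log_2d\rceil+1$. If $n<s$, use the constant $f(0)$. Otherwise put $p=\lfloor n/s\rfloor$ and

$$S(\theta)=\frac{\sin(p\theta/2)}{p\sin(\theta/2)}.$$

Let $\Theta_1,\dots,\Theta_d$ be independent on $[-\pi,\pi]$, with density proportional to the Jackson kernel $S^{2s}$. This is an even trigonometric polynomial of degree $s(p-1)<n$.

We have $|S(\theta)|\le\pi/(p|\theta|)$, and $S(\theta)\ge2/\pi$ for $|\theta|\le\pi/p$. Therefore

$$\Pr(|\Theta_i|>t\pi/p)\le(\pi/2)^{2s}t^{1-2s}.$$

A union bound, integrated over $t\ge\pi$, gives

$$\mathbb E\|\Theta\|_\infty\le(\pi/p)(\pi+\pi^2d\,4^{-s})\le C(\log d)/n.$$

The function $F(\theta)=f(\cos\theta_1,\dots,\cos\theta_d)$ is 1-Lipschitz, so $\mathbb EF(\theta+\Theta)$ approximates it with at most this error. The latter is a trigonometric polynomial, even and of degree less than $n$ in each variable. It is therefore a polynomial of the same degrees in the $\cos\theta_i$. ∎

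### A.3 Proof of Lemma 3

Let $n=5N$ and $n'=n+2k\le7N$. Consider the $n\times n'$ matrix

$$U=(u_{j-i}),\qquad 0\le i<n,\quad -k\le j<n+k.$$

It has rank at most $N$, and all indices satisfy $|j-i|\le T$. Write $U=U_{\rm in}+U_{\rm out}$, where $U_{\rm in}$ keeps the entries with $|j-i|<k$. Put $v(z)=\sum_{|j|<k}u_jz^j$ and $a=\max_{|j|<k}|u_j|$. We may assume $a>0$. For a row vector $p\in\mathbb C^n$, the vector $pU_{\rm in}$ lists the coefficients of $p(z)v(z)$.

On the unit circle, $|v|\le4^ka$. Mahler's inequality [15] bounds each coefficient of a degree-$t$ polynomial by $2^t$ times the geometric mean of its modulus on the circle. So the geometric mean of $|v|$ is at least $4^{-k}a$. Thus $\log(4^ka/|v|)$ is nonnegative and has mean at most $k\log16$.

Some rotation $\Omega$ of the $n'$-th roots of unity has no larger average. By Markov's inequality, $|v|<64^{-k}a$ on at most $n'/2$ points of $\Omega$. Since $N+n'/2<n$, there is $p\ne0$ such that $pU=0$ and $p(z)$ vanishes at all those points. Parseval's identity on $\Omega$ gives

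$$64^{-k}a\|p\|_2\le\|pU_{\rm in}\|_2=\|pU_{\rm out}\|_2\le\sqrt{nn'}\,\|p\|_2\max_{j\in\Gamma}|u_j|.$$

Finally, $\sqrt{nn'}\le T$ and $|u_0|\le a$. ∎

### A.4 Proof of Lemma 4

**Dimension and degree:** The Euclidean and Zariski closures of the image of (1) agree, so $Z$ is an irreducible algebraic cone. Lemma 3 holds on $Z$ by continuity.

The set $\Gamma$ contains $2N$ consecutive integers. If the $a_b$ are nonzero and the $z^b$ are distinct, a Vandermonde determinant shows that $u$ determines the set of pairs $(a_b,z^b)$. This leaves finitely many choices for $(a,z)$. Hence $Z$ has dimension $n=N+K$.

Let $\Delta$ be the degree of $Z$. The space of degree-$t$ forms restricted to $Z$ has dimension $(1+o(1))\Delta t^{n-1}/(n-1)!$ as $t\to\infty$. Substituting (1) bounds this dimension by $\binom{t+N-1}{N-1}(2Tt+1)^K$. Thus $\Delta\le(2Tn)^K$, and $m:=n\Delta\le e^{CK^2}$.

**The Chow form:** We use the following fact [16]. An irreducible cone of dimension $n$ and degree $\Delta$ has a polynomial $\mathrm{Ch}(\ell_1,\dots,\ell_n)$ in $n$ linear forms, homogeneous of degree $\Delta$ in each, which vanishes exactly when the forms have a common nonzero zero on the cone.

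Call a tuple $\ell$ *outer* if its forms involve only $u_\Gamma$, and put $\|\ell\|=\max_i\|\ell_i\|_1$. By Lemma 3, no nonzero $u\in Z$ has $u_\Gamma=0$. The projection of $Z$ to $\mathbb C^\Gamma$ is a cone of dimension at most $n$, so $\mathrm{Ch}$ is nonzero on a generic outer tuple. Choose an outer $\ell$ maximizing $|\mathrm{Ch}|$ subject to $\|\ell\|\le1$, and rescale the polynomial so that $\mathrm{Ch}(\ell)=1$.

For outer $\ell'$ with $\|\ell'\|\le1/m$, homogeneity gives $|\mathrm{Ch}(\ell+\ell')|\le(1+1/m)^m\le e$. The Schwarz lemma on complex lines then gives $|\mathrm{Ch}(\ell+\ell')-1|\le(e+1)m\|\ell'\|$. In particular,

$$\mathrm{Ch}(\ell+\ell')\ne0\quad\text{for outer }\ell'\text{ with }\|\ell'\|\le\frac1{4m}. \tag{2}$$

**The relation:** Let $e_j^*$ be the form $u\mapsto u_j$. For $y\in\mathbb C^\Gamma$, set

$$F(y)=\mathrm{Ch}\big(\ell_1-\ell_1(y)e_0^*,\ \dots,\ \ell_n-\ell_n(y)e_0^*\big).$$

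Then $\deg F\le m$ and $F(0)=1$. Let $F_s$ be its homogeneous parts. If $u\in Z$ and $u_0\ne0$, the forms corresponding to $y=u_\Gamma/u_0$ all vanish at $u$. So $H(u)=u_0^mF(u_\Gamma/u_0)$ vanishes on a dense subset of $Z$, and hence on $Z$.

**The coefficients:** Suppose $F(y)=0$. Then some nonzero $u\in Z$ satisfies $\ell_i(u)=\ell_i(y)u_0$ for all $i$. Choose $j\in\Gamma$ maximizing $|u_j|$. The outer forms $\ell_i-\ell_i(y)(u_0/u_j)e_j^*$ all vanish at $u$. By Lemma 3 they differ from $\ell$ by at most $\Lambda\|y\|_\infty$. So (2) forces $\|y\|_\infty>1/(4m\Lambda)$.

Consequently, for $\|y\|_\infty\le1$, the polynomial $t\mapsto F(ty)$ is a product of at most $m$ factors $1-\lambda t$ with $|\lambda|\le4m\Lambda$. Thus $|F_s(y)|\le(4m^2\Lambda)^s$. Cauchy's estimate gives the same bound for each coefficient of $F_s$, and there are at most $|\Gamma|^s$ coefficients. ∎

### A.5 Proof of Lemma 5

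Note that $q\to\infty$. A $j$-dimensional subspace projects injectively onto some $j$ coordinates, so it contains at most $a^j$ vectors with entries in a given set of size $a$. We use this fact twice. Call a vector *small* if its entries lie in $\{-2,\dots,2\}$.

**Step 1: Spans with few small vectors.** Let $p=\lceil\sqrt n\rceil$. If a vector $\alpha$ over $\mathbb F_q$ has at least $p$ nonzero entries and $b$ is uniformly ternary, Fourier inversion and Hölder's inequality give

$$\max_y\Pr(b\cdot\alpha=y)\le\frac1q\sum_{t\in\mathbb F_q}\left|\frac{1+2\cos(2\pi t/q)}3\right|^p\le\frac1q+\frac C{\sqrt p}=:\theta.$$

Since $\theta\to0$, we can choose $s=o(n)$ with $5^n(5\theta)^s\le1$.

Let $V$ be a uniformly random ternary $n\times(n-s)$ matrix. Its top square block $V_0$ is invertible over $\mathbb F_q$ with probability at least $\prod_{i\ge1}(1-3^{-i})>1/2$. Condition on an invertible $V_0$. There are at most $5^n$ vectors $\alpha$ with $V_0\alpha$ small. At most $\binom np5^p$ of them have fewer than $p$ nonzero entries. For each of the others, $V\alpha$ is small with probability at most $(5\theta)^s$.

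By Markov's inequality, at least a quarter of all $V$ have a column span $W$ of dimension $n-s$ containing at most $w=(5n)^p+2=3^{o(n)}$ small vectors. Fix such a $V$. All estimates below are uniform in this choice.

**Step 2: A quotient map.** Let $G=\mathbb F_q^\kappa$, and choose a uniformly random linear map $\psi:\mathbb F_q^n\to G$ that vanishes on $W$. A vector outside $W$ lies in its kernel with probability $1/|G|$. The expected number of ternary kernel vectors is therefore at most $w+3^n/|G|$. The expected number of ordered ternary pairs with equal images is at most $3^nw+9^n/|G|$.

Fix $\psi$ for which both counts are at most three times these bounds. Its kernel contains $3^{o(n)}$ ternary vectors. By Cauchy–Schwarz, the images of ternary vectors cover a fraction $3^{-o(n)}$ of $G$.

Define the *defect* of a linear map to be $\dim U-\dim U_0$, where $U$ is its kernel and $U_0$ is the span of the ternary vectors in $U$. Since $W\subset U_0$, the defect of $\psi$ is at most $s$.

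**Step 3: Covering $G$.** We now append columns to the matrix of $\psi$. Each new column raises the defect by at most one. If $S\subset G$ is the set of images of ternary vectors, appending $v$ makes the new set contain $S\cup(S+v)$. Averaging over $v$ shows that some choice reduces the uncovered fraction to at most its square. After $o(n)$ columns, $S=G$ and the defect is still $o(n)$.

**Step 4: Removing the defect.** Suppose the defect is positive. We claim there are ternary $b_1,b_2,b_3$ with $b_1+b_2-b_3\in U\setminus U_0$. Otherwise, since $S=G$, every sum of two ternary vectors is congruent modulo $U_0$ to a ternary vector. By induction the same holds for every finite sum. As $q$ is prime, every vector is such a sum. Each element of $U$ is then congruent to a ternary element of $U$, so $U=U_0$, a contradiction.

Append the columns $\psi(b_1)$ and $\psi(b_2)$. The kernel gains two dimensions and contains the ternary vectors

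$$(b_1,-1,0),\qquad(b_2,0,-1),\qquad(b_3,-1,-1).$$

These are independent modulo $U_0$, so the defect drops. After $o(n)$ repetitions it is zero. Append zero columns until there are $D$ columns. The final kernel has codimension $\kappa$ and is spanned by ternary vectors.

**Step 5: Counting.** Intersecting the final kernel with $\mathbb F_q^n\times\{0\}$ recovers the kernel from Step 2. That kernel contains every column of $V$ and has only $3^{o(n)}$ ternary vectors. Each final kernel therefore arises from at most $3^{o(n^2)}$ matrices $V$, while at least $3^{n(n-s)}/4$ matrices are available. ∎

### A.6 Proof of Lemma 6

Write $\nu=\nu(d,K)$. The identities $P(B^\top\alpha)\equiv0$ are linear equations in the coefficients of $P$, defined over $\mathbb Z$. We may therefore choose a solution $P$ of degree $\nu$ with coprime integer coefficients. Modulo any prime, $P$ remains nonzero and satisfies the same polynomial identities.

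Fix $0<\eta<1/2$ and set

$$t=\lceil\eta(d-K)\rceil,\quad D=d+t-1,\quad\kappa=D-K\le(1+\eta)(d-K),\quad n=\lfloor(1-\eta^2)d\rfloor.$$

Choose a prime $q\in[3^{n/\kappa},2\cdot3^{n/\kappa}]$ and let $Q=q^K$. For large $d$, Lemma 5 gives $3^{(1-o(1))n^2}$ subspaces of $\mathbb F_q^D$ of dimension $K$ that are spanned by ternary vectors.

Fix a basis of $\mathbb F_Q$ over $\mathbb F_q$, and so identify $x\in\mathbb F_Q^D$ with a $D\times K$ matrix over $\mathbb F_q$. Call $x$ *covered* if its columns form a basis of one of these subspaces. Then $x=B^\top\alpha$ for a ternary $K\times D$ matrix $B$ and some $\alpha\in\mathbb F_Q^K$. Hence $P$ vanishes on every choice of $d$ coordinates of $x$. Each subspace has at least $q^{K^2}/4$ ordered bases, so a uniform $x$ satisfies

$$\Pr(x\text{ is covered})\ge\frac{3^{(1-o(1))n^2}}{4q^{K\kappa}}\ge3^{-(\eta^2+o(1))d^2}. \tag{3}$$

For an upper bound, reveal the coordinates of $x$ in order. Substitute each for the first unassigned variable of $P$, unless that would make the remaining polynomial zero, in which case skip the coordinate. At each stage at most $\nu$ values cause a skip. A covered $x$ cannot have $d$ coordinates substituted, so at least $t$ are skipped. Thus

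$$\Pr(x\text{ is covered})\le2^D(\nu/Q)^t. \tag{4}$$

Combining (3) and (4), and using $K=(1-o(1))d$,

$$\log_3\nu\ge\frac{Kn}{\kappa}-\frac{(\eta^2+o(1))d^2}{t}\ge(1-2\eta-o(1))\frac{d^2}{d-K}.$$

Since $\eta$ is arbitrary, the lemma follows. ∎

### A.7 Proof of Theorem 1

The upper bound follows from Lemmas 1 and 2, together with the constant approximation $f(0)$.

For the lower bound, let $h=k/T$, with $k$ chosen at the end. Restrict to the grid $J^d/T\subset X$, which we identify with $J^d$. There $f_h=(h/2)\chi$, where $\chi(x)=(-1)^{\#\{i:x_i=0\}}$. Suppose an element of $\mathcal R$ is within $h/4$ of $f_h$. After rescaling it and averaging over coordinate permutations, we obtain a symmetric $G\in\mathcal R$ with $|G-\chi|\le1/2$ on the grid.

**The form of $G$:** Every function on a finite subset of $\mathbb Z^K$ is a linear combination of exponentials $y\mapsto z^y$. If $b_1,\dots,b_d$ are the columns of $B$, then $z^{Bx}=\prod_i(z^{b_i})^{x_i}$. For fixed $z$, the vectors (1) form a linear space containing each factor of this product. By polarization, the symmetrized product is a combination of tensor powers from that space. Hence $G$ is a linear combination of functions $u^{\otimes d}(x)=\prod_iu_{x_i}$ with $u\in Z$.

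**An annihilating measure:** Take $H$, $m$ and $A$ from Lemma 4, and assume

$$\tau:=A\sqrt{2m|\Gamma|/d}\le1/5. \tag{5}$$

In particular, $d\ge2m$. Let $\rho$ be the uniform probability measure on $\Gamma$, and put $\sigma_j=\delta_j-\rho$ for $j\in J$. Form a complex measure $\mu$ on $J^d$ by replacing each monomial $u_{j_1}\cdots u_{j_m}$ of $H$, written in any fixed order, by

$$\sigma_{j_1}\otimes\dots\otimes\sigma_{j_m}\otimes\rho^{\otimes(d-m)}. \tag{6}$$

The term $b=0$ in (1) shows that $Z$ is invariant under adding constant vectors. With $\bar u=\int u\,d\rho$, every $u\in Z$ therefore satisfies

$$\int u^{\otimes d}\,d\mu=H(u-\bar u\mathbf 1)\,\bar u^{d-m}=0.$$

It follows that $\int G\,d\mu=0$.

**The leading term:** The measure (6) corresponding to $u_0^m$ has total variation $2^m$, and it integrates $\chi$ to $(-2)^m$. Its integral against $G$ thus has modulus at least $2^{m-1}$.

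**The other terms:** Consider a monomial with $s\ge1$ indices $j_1,\dots,j_s$ in $\Gamma$, and let $I$ be the integral of $G$ against (6). Integrate out the $m-s$ copies of $\sigma_0$. This leaves a symmetric function $G'$ of $d'=d-m+s\ge d/2$ variables, with $|G'|\le\frac32 2^m$.

For $j\in\Gamma$ we have $\sigma_j=g_j\rho$, where $\int g_j\,d\rho=0$ and $\int g_j^2\,d\rho\le|\Gamma|$. For each set of coordinates $i_1<\dots<i_s$, consider the function $\prod_{l=1}^s g_{j_l}(x_{i_l})$. These $\binom{d'}s$ functions are orthogonal in $L^2(\rho^{\otimes d'})$ and have norm at most $|\Gamma|^{s/2}$. By symmetry, each has inner product $I$ with $G'$. Bessel's inequality gives

$$|I|\le\tfrac32\,2^m|\Gamma|^{s/2}\binom{d'}s^{-1/2}\le\tfrac32\,2^m\left(\frac{2m|\Gamma|}d\right)^{s/2}.$$

By Lemma 4 and (5), all these terms together contribute at most

$$\tfrac32\,2^m\sum_{s\ge1}\tau^s\le\tfrac38\,2^m<2^{m-1}.$$

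This contradicts $\int G\,d\mu=0$. So (5) implies that $f_h$ has distance at least $h/4=k/(24N)$ from $\mathcal R$.

**Choice of $k$:** Since $m\le e^{CK^2}$, $|\Gamma|\le12N$ and $\Lambda=6N\cdot64^k$, condition (5) holds whenever $\log d\ge C_1(K^2+k)$, for an absolute constant $C_1$. If $\log d\ge2C_1K^2$, take

$$k=\min\{N,\lfloor(\log d)/(2C_1)\rfloor\}\ge1.$$

Then $k/(24N)\ge c\min\{1,(\log d)/N\}$. ∎

### A.8 Proof of Theorem 2

If $K\ge d$, some $B$ contains the identity matrix. Then $\mathcal R=C(X)$, and Lemma 1 gives universality.

**Lower bound:** Let $K<d$ and $M=\lfloor(d\,3^d)^{K/(d-K)}\rfloor+1$. Take the grid in $X$ with $M$ equally spaced values per coordinate, including $\pm1$. A ternary linear form takes at most $dM$ values on it. The restriction of $\mathcal R$ to the grid therefore has dimension at most $3^{Kd}(dM)^K<M^d$.

So a nonzero real measure $\mu$ on the grid annihilates $\mathcal R$. The function $f=\operatorname{sgn}(\mu)/(M-1)$ is 1-Lipschitz on the grid and has a 1-Lipschitz extension to $X$. Integrating $f-G$ against $\mu$ gives $\|f-G\|_\infty\ge1/(M-1)$ for every $G\in\mathcal R$, as required.

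**Upper bound:** Let $j<\nu=\nu(d,K)$. The powers $(a\cdot x)^j$, with $a$ in a ternary row space, span all forms of degree $j$. Otherwise a nonzero linear functional $\lambda$ would annihilate them, and $a\mapsto\lambda((a\cdot x)^j)$ would be a nonzero form of degree $j$ vanishing on those row spaces.

Thus $\mathcal R$ contains all polynomials of total degree less than $\nu$. These include all polynomials of degree less than $\lceil\nu/d\rceil$ in each variable, so Lemma 2 gives $\mathcal E\le Cd(\log d)/\nu$. Now apply Lemma 6. When $d-K=o(d)$, both bounds have the form $3^{-(1+o(1))Kd/(d-K)}$. ∎

### A.9 Proof of Corollary 1

Sufficiency in part 1 is the upper bound of Theorem 1. If $K-\log_3\log d$ is bounded above along a subsequence, then $K\le c\sqrt{\log d}$ eventually along it. The lower bound of Theorem 1 then keeps $\mathcal E$ away from zero.

For parts 2 and 3, Theorems 1 and 2 give

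$$K-\log_3\log d-O(1)\le\log_3(1/\mathcal E)\le\frac{K(d+\log_3d)}{d-K}.$$

This proves part 3, and it proves part 2 when $(d-K)/d$ is bounded away from zero. When $(d-K)/d\to0$, part 2 follows from the last assertion of Theorem 2. Every sequence has a subsequence of one of these two kinds, so the estimate holds uniformly. ∎
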